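# Seizing a quantum channel in installments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wilde called a quantum channel resource-seizable if one call to it yields a state from which local operations and classical communication (LOCC) can simulate one call later. This paper asks whether the calls to a general channel can also be made ahead of its inputs, if the parties may renew their stock of states a bounded number of times. For every finite-dimensional channel and every $\delta\in(0,1)$, I give a one-way LOCC protocol that simulates $n$ sequential calls, each erased with probability $\delta$, from advance calls at any rate above $1-\delta$. The error is exponentially small against every adaptive tester. If the products of the channel's Kraus operators span all input operators, then the erasures can be traded for an arbitrarily small rate of ebits. For these channels, and hence for almost every finite-dimensional channel, the sequential and parallel entanglement costs are both equal to the largest entanglement cost of a state produced by one call. In contrast, almost every channel that is not entanglement breaking fails to be resource-seizable.

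## I. Introduction

The entanglement cost of a bipartite state is the least rate of ebits from which LOCC can prepare many copies of it [1, 2]. A channel $\mathcal N$ has two such costs. The parallel cost $E_C^{(p)}(\mathcal N)$ of Berta et al. [3] applies when the simulator receives all of its inputs at once. The sequential cost $E_C(\mathcal N)$ of Wilde [4] applies when each output is due before the next input arrives, so that the inputs cannot be collected into a block.

Wilde overcame this obstacle for *resource-seizable* channels, which can be simulated by LOCC from a state $\omega$ that one call to the channel produces. Christandl and Müller-Hermes [5] had considered an equivalent notion. Copies of $\omega$ can be prepared as a block before any input exists, which gives [4, Theorem 1]

$$E_C(\mathcal N)=E_C^{(p)}(\mathcal N)=E_C(\omega).\tag{1}$$

The main examples are covariant channels.

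Later work has extended the first equality in several directions. Wang and Wilde [6] proved its analogue for exact simulation under PPT-preserving operations. Fang [7] proved (1) for qubit channels, with $\omega$ the Choi state. Ref. [8] gives a sequential upper bound for all finite-dimensional channels, based on a Kraus representation of a single call. Matching such a bound to the parallel cost calls for additivity of the entanglement of formation, which fails in general [9]. For the converse task, Ref. [10] reduces the two-way assisted capacities of a channel to state distillation.

What makes (1) work is that the channel is called *before its input is known*. It is natural to ask how far this can be pushed without symmetry. For one exact call the answer is negative for almost every channel that is not entanglement breaking (Proposition 1). Even asymptotically, a stock fixed at the outset can be wasteful, because different inputs need different stocks (Proposition 4). This suggests the question addressed here:

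*Can a channel be seized in a bounded number of installments, each sent long before it is needed, without increasing the rate of calls?*

Theorem 1 answers yes for every finite-dimensional channel, at the price of an arbitrarily small erasure probability. For a class that I call *monitorable*, an arbitrarily small rate of ebits removes the erasures. This class contains all covariant channels and all channels with a positive definite Choi operator. Theorem 2 then gives

$$E_C(\mathcal N)=E_C^{(p)}(\mathcal N)=\max_\psi E_C(\mathcal N(\psi))$$

for every monitorable channel, with no additivity assumption. This settles the comparison of the two costs, left open in [4], for almost every channel.

The protocol is a form of port-based teleportation [11], whose use for simulating and storing channels is established [12, 13]. Running the optimal probabilistic scheme [14] separately on each $d$-dimensional input takes $(1-\delta)(d^2-1)/\delta$ ports per input at erasure probability $\delta$. The recycling and multi-port schemes of [15, 16] allow no erasures, and their rate vanishes with their total error. The number of ports per input here approaches $1-\delta$, or $d(1-\delta)$ with a single installment.

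Several ideas are borrowed. Hiding a system among ports and then applying Uhlmann's theorem is the idea behind convex splitting [17]. Lemma 1 is a matrix version of the perturbation formula for Poisson processes [18]. The choice of stock is calibrated forecasting [19], analyzed by Blackwell's method as in [20]. A rare branch that spends extra ebits to correct the common branch also appears in [8]. The filtering in Lemma 3 follows the post-selection technique [21, 3].

Section II gives the definitions and states Theorem 1, which Sections III and IV prove. Section V treats the entanglement cost, and Section VI treats a single installment. Section VII concludes.

## II. Notions of seizing a channel

Throughout, $\mathcal N_{A\to B}$ is a channel between finite-dimensional systems, with Kraus operators $N_i$ and input dimension $d=|A|$. A *probe* is a pure state $\psi_{RA}$ prepared by Alice, and $\mathcal N(\psi)$ is the state that results from sending $A$ to Bob. "Almost every channel" refers to Lebesgue measure on the convex set of channels with given input and output dimensions.

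### A. Entanglement cost and resource-seizable channels from [4]

A sequential simulation consists of $n$ rounds of LOCC with local memories. In each round Alice receives an input and Bob returns an output. A tester has a quantum memory and may prepare each input from the earlier outputs. The *error* is the largest normalized trace distance, over all testers, between the tester's final states with the simulation and with the channel.

The cost $E_C(\mathcal N)$ is the least rate of initially shared ebits at which the error can vanish as $n\to\infty$. The cost $E_C^{(p)}(\mathcal N)$ is defined likewise for simulations of $\mathcal N^{\otimes n}$ in diamond distance. Set

$$E_*(\mathcal N)\equiv\max_\psi E_C(\mathcal N(\psi)).$$

The entanglement cost of states is continuous in fixed dimension [22, Corollary 4], so the maximum exists and $E_*$ is continuous. A parallel simulation applied to $\psi^{\otimes n}$ prepares $\mathcal N(\psi)^{\otimes n}$, and a sequential simulation is also a parallel one. Therefore

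$$E_*(\mathcal N)\le E_C^{(p)}(\mathcal N)\le E_C(\mathcal N).\tag{2}$$

By [4, Appendix A], a channel is resource-seizable if and only if

$$\mathcal N(\rho)=\mathcal L(\rho\otimes\mathcal N(\psi))\quad\text{for all }\rho,\tag{3}$$

for some probe $\psi$ and LOCC channel $\mathcal L$. The following is proved in the Appendix.

**Proposition 1.** *Let $|A|,|B|\ge2$. Almost every channel from $A$ to $B$ is either entanglement breaking or not resource-seizable.*

### B. Proposal for seizing in installments

**Definition 1 (Installment protocol).** An installment protocol is a sequential simulation, with classical communication only from Alice to Bob, in which Alice may send *installments* before the first round and between rounds. To send one, she uses her classical data to select a probe from a fixed finite list, prepares it afresh, and sends part of it through parallel calls to $\mathcal N$. The protocol has *lead time* $T$ if each installment sent between rounds is left untouched for the next $T$ rounds.

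Thus the tester's inputs never enter the channel. Write

$$\mathcal N^\delta(\rho)\equiv(1-\delta)\mathcal N(\rho)+\delta\operatorname{Tr}[\rho]\,|{\perp}\rangle\langle{\perp}|,$$

where $|{\perp}\rangle$ is orthogonal to $B$. A *symmetry* of $\mathcal N$ is a unitary $U$ on $A$ for which some unitary $V$ on $B$ satisfies $\mathcal N(U\rho U^\dagger)=V\mathcal N(\rho)V^\dagger$ for all $\rho$. The symmetries form a compact group.

**Definition 2 (Monitorable channel).** The channel $\mathcal N$ is monitorable if every operator that commutes with all of its symmetries lies in $\operatorname{span}\{N_i^\dagger N_j\}_{i,j}$.

This span, familiar from quantum metrology [23], consists of the observables whose expectation the environment can estimate. Covariant channels in the sense of [4] are monitorable, because only scalars commute with their symmetries. If the Choi operator is positive definite, then the $N_i$ span all maps from $A$ to $B$, and their products span all operators on $A$. Hence almost every channel is monitorable. So is every $\mathcal N^\delta$ with $\delta>0$, because it has the Kraus operators $\sqrt\delta\,|{\perp}\rangle\langle i|$.

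**Theorem 1.** *Let $\gamma>0$. For each of the following tasks there are constants $c,\lambda,Z>0$ such that, for all large $n$, an installment protocol performs the task with at most $Z$ installments, lead time $\lambda n$, and error at most $e^{-cn}$.*

*(a) For any channel $\mathcal N$ and $\delta\in(0,1)$: simulate $n$ calls to $\mathcal N^\delta$ from at most $(1-\delta+\gamma)n$ calls to $\mathcal N$ and no other entanglement. The protocol and the constants depend on $\mathcal N$ only through $d$. Bob only hands over a stored output or declares an erasure.*

*(b) For monitorable $\mathcal N$: simulate $n$ calls to $\mathcal N$ from at most $n$ calls to $\mathcal N$ and at most $\gamma n$ ebits.*

For $d\ge2$, the rate $1-\delta$ in (a) cannot be lowered. Indeed, if $\mathcal N$ is the identity, then $\mathcal N^\delta$ costs $(1-\delta)\log_2d$ ebits per call [4].

## III. Simulating one call from a stock

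This section constructs a family of shared states, called stocks, labeled by a Hermitian matrix $s$. Serving one input turns a stock into another member of the family. Alice learns the new label, and given that label the new stock is independent of the tester.

Regard the Hermitian operators on $A$ as a Euclidean space with inner product $\langle X,Y\rangle=\operatorname{Tr}[XY]$ and norm $\|\cdot\|_2$. The derivative $\partial_\tau$ in the direction $\tau$ is extended complex-linearly in $\tau$. Below, $c$ denotes a positive constant that may change from line to line.

### A. Poisson states

Let $F=\bigoplus_{\ell\ge0}A^{\otimes\ell}$, and call the tensor factors *ports*. For $\sigma\ge0$, not necessarily normalized, define the state

$$P(\sigma)\equiv e^{-\operatorname{Tr}\sigma}\bigoplus_{\ell\ge0}\frac{\sigma^{\otimes\ell}}{\ell!}.$$

Let $\operatorname{Ins}$ be the channel from $A\otimes F$ to $F$ that measures the number of ports and inserts $A$ at a uniformly random position.

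**Lemma 1.** *Let $f$ be a compactly supported $C^1$ function, and suppose that $s+\xi\ge0$ on its support. For every operator $\tau$ on $A$,*

$$\int f(\xi)\operatorname{Ins}\big(\tau\otimes P(s+\xi)\big)\,d\xi=\int\big[f(\xi)\operatorname{Tr}\tau-\partial_\tau f(\xi)\big]P(s+\xi)\,d\xi.\tag{4}$$

**Proof.** The series for $P$ and its derivatives converge in trace norm, uniformly on bounded sets. The derivative of $\sigma^{\otimes\ell}/\ell!$ is

$$\frac1\ell\sum_{j=1}^{\ell}\frac{\sigma^{\otimes(j-1)}\otimes\tau\otimes\sigma^{\otimes(\ell-j)}}{(\ell-1)!}.$$

Hence $\partial_\tau P=\operatorname{Ins}(\tau\otimes P)-(\operatorname{Tr}\tau)P$. Multiply by $f$ and integrate by parts. ∎

Thus inserting an unknown quantum state only changes the classical distribution of $\xi$. The next step offsets this change with a rare measurement of the input.

### B. An instrument that estimates the input

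Let us treat both parts of Theorem 1 together, with $\delta\in(0,1)$ fixed. In case (a), let $\mathcal T$ be the identity channel. In case (b), let $\mathcal T$ be the Haar average over the symmetries, which is the orthogonal projection onto their commutant. In both cases $\mathcal T$ is self-adjoint. By Carathéodory's theorem it is a finite mixture $\sum_ap_aU_a(\cdot)U_a^\dagger$ of symmetries, with corresponding output unitaries $V_a$.

**Lemma 2.** *There exist $h>0$, an even $C^1$ probability density $f$, an even continuous function $w\ge0$ with integral $\delta$, and completely positive maps $\mathcal F_\xi$, all vanishing for $\|\xi\|_2>h$, such that*

$$\operatorname{Tr}\mathcal F_\xi(\tau)=w(\xi)\operatorname{Tr}\tau+(1-\delta)\,\partial_{\mathcal T(\tau)}f(\xi),\tag{5}$$

*and such that the instrument*

$$\mathcal M_\xi\equiv(1-\delta)f(\xi)\,\mathcal N+\mathcal F_\xi\tag{6}$$

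*integrates to $\mathcal N^\delta$ in case (a) and to $\mathcal N$ in case (b). On an input state $\tau$, its outcome has mean*

$$\mathbb E\,\xi=-(1-\delta)\,\mathcal T(\tau).\tag{7}$$

**Proof.** Let $\kappa\in(0,1]$ be specified below. By dilating any even, compactly supported $C^1$ density, we obtain $f$ with $\int\|\nabla f\|_2\le\delta\kappa$. Set $w=\delta\|\nabla f\|_2/\int\|\nabla f\|_2$. Then $\|\nabla f\|_2\le\kappa w$ pointwise, and $\int\nabla f=0$.

In case (a), take $\kappa=1$. The operator $wI+(1-\delta)\nabla f$ is positive semidefinite and integrates to $\delta I$. Set

$$\mathcal F_\xi(\tau)=\operatorname{Tr}\big[\big(w(\xi)I+(1-\delta)\nabla f(\xi)\big)\tau\big]\,|{\perp}\rangle\langle{\perp}|.$$

In case (b), Definition 2 provides a real-linear map $Y$ from Hermitian operators to Hermitian matrices with $\sum_{i,j}Y(X)_{ij}N_i^\dagger N_j=\mathcal T(X)$. Choose $\kappa$ so that $\|Y(X)\|_\infty\le1$ whenever $\|X\|_2\le\kappa$. The matrix $Q(\xi)=w(\xi)I+(1-\delta)Y(\nabla f(\xi))$ is then positive semidefinite and integrates to $\delta I$. Set

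$$\mathcal F_\xi(\tau)=\sum_{i,j}Q(\xi)_{ij}\,N_j\tau N_i^\dagger .$$

These maps are completely positive and integrate to $\delta\mathcal N$. They satisfy (5) because $\mathcal T$ is self-adjoint.

Finally, (7) follows from (5), the evenness of $f$ and $w$, and $\int\xi\,\partial_Xf(\xi)\,d\xi=-X$. ∎

Call the two terms of (6) *success* and *failure*, and regard this flag as part of the outcome. Failure has probability $\delta$ for every input.

### C. One round of the protocol

Fix $\eta\in(0,1)$. Let $m$ be a large integer, in particular with $\eta m\ge h+1$, and let $L\le9dm$ be an integer. Let $F_L\subset F$ be the subspace with at most $L$ ports. For $\sigma\ge0$, let $P_L(\sigma)$ be $P(\sigma)$ with the weight of the sectors $\ell>L$ moved to the sector $\ell=0$. For other Hermitian $\sigma$, let $P_L(\sigma)$ be the state with no ports.

Let $\zeta_r$ be a sum of $r\ge1$ independent random matrices with the even density $g\equiv(1-\delta)f+w$, and define

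$$\beta_r(s)\equiv\mathbb E\,P_L(s+\zeta_r),\qquad\text{so that}\qquad\beta_{r+1}(s)=\int g(\xi)\,\beta_r(s+\xi)\,d\xi .$$

Let $|\Psi_r(s)\rangle=(I\otimes\sqrt{\beta_r(s)})\sum_i|i\rangle|i\rangle$ be the canonical purification on $F'\otimes F_L$. It is continuous in $s$. Let $\widehat{\mathcal N}$ be the channel that measures the number of ports and applies $\mathcal N$ to each port. The *stock* is the state

$$\Omega_r(s)\equiv(\operatorname{id}_{F'}\otimes\widehat{\mathcal N})(\Psi_r(s)),$$

with $F'$ held by Alice and the ports held by Bob. One installment of at most $L$ calls prepares it. Call $s$ *safe* if

$$s\ge2\eta m\,I\qquad\text{and}\qquad\operatorname{Tr}s\le L-3d\eta m.$$

**Proposition 2.** *Let $s$ be safe and $1\le r\le m$. Using the stock $\Omega_{r+1}(s)$, a one-way LOCC protocol implements the instrument*

$$\tau\longmapsto\mathcal M_\xi(\tau)\otimes\Omega_r(s+\xi)\tag{8}$$

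*to within diamond distance $e^{-cm}$, uniformly in $r$ and $s$, with the outcome known to Alice. In case (a) the protocol does not depend on $\mathcal N$. In case (b) it teleports one copy of $B$ upon failure.*

**Proof.** Consider first the following auxiliary instrument on $A$, with outputs in Alice's laboratory and in $F_{L+1}$.

* *Success.* With density $(1-\delta)f(\xi)$, prepare $\Psi_r(s+\xi)$. Draw $a$ with probability $p_a$, and draw $u$ uniformly from $\{1,\dots,(L+1)!\}$. Apply $U_a$ to the input and insert it at position $1+(u\bmod\ell)$, where $\ell$ is the new number of ports. For each $u$ this insertion is an isometry.
* *Failure.* Apply $\mathcal F_\xi$, leave its output with Alice, and prepare $\Psi_r(s+\xi)$.

Discarding everything except $F_{L+1}$ gives the channel

$$\tau\mapsto\int\Big[(1-\delta)f(\xi)\operatorname{Ins}\big(\mathcal T(\tau)\otimes\beta_r(s+\xi)\big)+\operatorname{Tr}[\mathcal F_\xi(\tau)]\,\beta_r(s+\xi)\Big]d\xi.\tag{9}$$

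Let us compare it with the constant channel $\tau\mapsto\operatorname{Tr}[\tau]\,\beta_{r+1}(s)$. Both are averages, over $\zeta_r$, of channels. Hoeffding's inequality, applied to each of the $d^2$ coordinates, gives

$$\Pr\{\|\zeta_r\|_2>\eta m\}\le2d^2\exp\!\big(-\eta^2m/(2d^2h^2)\big).$$

Suppose that $\|\zeta_r\|_2\le\eta m$. For all $\|\xi\|_2\le h$, the matrix $\sigma=s+\zeta_r+\xi$ is then positive semidefinite with trace at most $L-d\eta m$. The Poisson tail bound gives

$$\tfrac12\|P_L(\sigma)-P(\sigma)\|_1\le\exp\!\big(-(d\eta m)^2/(2L)\big).$$

With $P$ in place of $P_L$, the two channels for this value of $\zeta_r$ coincide. Indeed, the derivative terms in (4) and (5) cancel, leaving $\operatorname{Tr}[\tau]\int g(\xi)P(\sigma)\,d\xi$. Hence (9) is within normalized diamond distance $\varepsilon=e^{-cm}$ of the constant channel.

The constant channel has the isometric extension $T_0|\varphi\rangle=|\varphi\rangle\otimes|\Psi_{r+1}(s)\rangle$, whose environment is $AF'$. Let $T_1$ be an isometric extension of the auxiliary instrument, viewed as an extension of (9). Its environment contains the outcome register, the new $F'$, and the output of $\mathcal F_\xi$.

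The Choi states of the two channels have root fidelity at least $1-\varepsilon$. By Uhlmann's theorem, there is an isometry $W$ from $AF'$ to the environment of $T_1$ such that $\|(WT_0-T_1)|\Phi\rangle\|\le\sqrt{2\varepsilon}$, where $\Phi$ is maximally entangled. Consequently,

$$\|WT_0-T_1\|_\infty\le\sqrt{2d\varepsilon}.\tag{10}$$

Both $T_0$ and $T_1$ are continuous in $s$, and the safe set is compact. We may therefore take $W$ piecewise constant in $s$, at the price of doubling this bound.

The protocol is now as follows. Alice applies $W$ to $AF'$ and measures the outcome register. Upon success she sends $(u,a)$. Bob removes port $1+(u\bmod\ell)$, applies $V_a^\dagger$, and returns it. (If he has no ports, he returns a fixed state.) Upon failure, Bob returns $|{\perp}\rangle$ in case (a), and Alice teleports the output of $\mathcal F_\xi$ to him in case (b).

Alice's operation commutes with $\widehat{\mathcal N}$, which acts on different systems. By (10), the result is therefore exponentially close to the auxiliary instrument followed by $\widehat{\mathcal N}$ and Bob's action. Inserting a port, applying $\widehat{\mathcal N}$, and removing the same port implements $\mathcal N\otimes\widehat{\mathcal N}$. Since $V_a^\dagger$ undoes the effect of $U_a$, we obtain (8). ∎

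## IV. Simulating $n$ calls from installments

By (7), serving an input $\tau$ lowers the label by $(1-\delta)\mathcal T(\tau)$ on average. A stock whose label is proportional to $\rho$ is thus used efficiently if the states $\mathcal T(\tau)$ that it serves average to about $\rho$. Alice keeps several stocks and assigns rounds to them so that this holds, whatever the tester does.

**Proof of Theorem 1.** *Stocks.* Choose states $\rho_1,\dots,\rho_K$ such that every state is within $\eta^2$ of one of them in $\|\cdot\|_2$. Set

$$m=\lceil\eta n/K\rceil,\qquad L=\lceil(1-\delta+7d\eta)m\rceil,\qquad s_k=(1-\delta)m\rho_k+3\eta mI.$$

A fresh stock of type $k$ is $\Omega_{m+1}(s_k)$. After it has served $i$ rounds with outcomes $\xi_1,\dots,\xi_i$, define its *deviation*

$$x=\sum_{j=1}^i\big(\xi_j+(1-\delta)\rho_k\big).$$

Its nominal state is then $\Omega_{m+1-i}(s)$, where

$$s=s_k+\sum_j\xi_j=(1-\delta)(m-i)\rho_k+3\eta mI+x.$$

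The stock is retired as soon as $i=m$ or $\|x\|_2>\eta m$. Until then $s$ is safe, so Proposition 2 applies.

The parties hold one open stock and one spare of each type, starting with $2K$ installments. When a stock is retired, its spare is opened and Alice sends a new spare. A round changes a deviation by at most $b\equiv h+1$, so a stock serves at least $\eta m/b$ rounds before it is retired. This gives the lead time, with $\lambda=\eta^2/(Kb)$.

*Choice of stock.* Let $x_1,\dots,x_K$ be the deviations of the open stocks. For every state $\tau$, choosing the nearest $\rho_k$ shows that $\min_k\langle x_k,\rho_k-\tau\rangle\le\eta^3m$. By the minimax theorem, some probability vector $\pi$ satisfies

$$\sum_k\pi_k\langle x_k,\rho_k-\tau\rangle\le\eta^3m\quad\text{for all states }\tau.\tag{11}$$

Alice takes the $\pi$ of least Euclidean norm with this property, draws $k$ from it, and announces $k$. The parties serve the round from that stock by Proposition 2.

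*Budget.* The parties abort if they would need more than

$$Z_n\equiv2K+(1+4\eta)n/m$$

installments or, in case (b), more than $2\delta n$ teleportations. After an abort Bob returns a fixed state. The numbers $Z_n$ are bounded independently of $n$, and the number of calls is at most

$$LZ_n\le(1-\delta+7d\eta)(1+6\eta)n+O(1).\tag{12}$$

*Error.* Fix a tester. Define the *ideal process* by replacing each use of Proposition 2 with the exact instrument (8). In this process, given the history of choices and outcomes, the stocks are in their nominal states and in tensor product with the tester. Replacing the rounds one at a time, from first to last, shows that the real and ideal processes differ by at most $ne^{-cm}$.

If aborts are disabled, the ideal process applies the same instrument $\mathcal M_\xi$ to the tester's input in every round. The tester then sees exactly $n$ calls to the target channel. It remains to bound the probability that this process exceeds the budget.

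Let $\Delta_t$ be the change in $\|x\|_2^2$ for the stock used in round $t$. Given the history, the next input has some marginal state $\tau_t$, and $k$ is drawn independently of the tester. Equations (7) and (11) give, for large $n$,

$$\mathbb E[\Delta_t\mid\text{history}]\le2(1-\delta)\sum_k\pi_k\langle x_k,\rho_k-\mathcal T(\tau_t)\rangle+b^2\le3\eta^3m.$$

Also $|\Delta_t|\le2\eta mb+b^2\le3\eta mb$. By Azuma's inequality,

$$\Pr\Big\{\sum_t\Delta_t>4\eta^3mn\Big\}\le\exp\!\big(-\eta^4n/(72b^2)\big).$$

The sum $\sum_t\Delta_t$ equals the sum of the final values of $\|x\|_2^2$ over all stocks ever opened. A stock retired before serving $m$ rounds contributes more than $\eta^2m^2$. Outside the event above, there are therefore at most $4\eta n/m$ such stocks. At most $n/m$ stocks serve all $m$ rounds, so $Z_n$ installments suffice.

Each round fails with conditional probability $\delta$, so more than $2\delta n$ failures occur with probability at most $e^{-2\delta^2n}$. The total error is thus at most $e^{-cn}$.

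*Parameters.* For (a), choose $\eta$ so small that (12) is at most $(1-\delta+\gamma)n$ for large $n$. For (b), first choose $\delta$ with $2\delta\lceil\log_2|B|\rceil\le\gamma$, and then choose $\eta$ so that (12) is at most $n$. ∎

**Remark 1.** The continuous outcomes never leave Alice's laboratory. Her part of the protocol is a finite-round quantum strategy with finite-dimensional inputs and outputs, so it can be realized with a finite-dimensional memory [24].

## V. The entanglement cost of monitorable channels

A fresh stock comes from a probe that is entangled across many calls. Nevertheless, it costs no more per port than independent outputs do.

**Lemma 3.** *Keep the notation of Section IV, and let $R>E_*(\mathcal N)$. One-way LOCC prepares $\Omega_{m+1}(s_k)$ from $\lceil LR\rceil$ ebits, with error tending to zero as $m\to\infty$.*

**Proof.** Let $\sigma=s_k/\operatorname{Tr}s_k$. This state is positive definite and independent of $m$. Let $\omega=\mathcal N(\psi)$, where $\psi$ is the canonical purification of $\sigma$.

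First, $\omega^{\otimes L}$ is within trace norm $e^{-cL}$ of a positive operator $\omega'_L$ with Schmidt number at most $2^{LR}$. To see this, recall that $E_C(\omega)=\lim_jE_F(\omega^{\otimes j})/j$, where $E_F$ is the entanglement of formation [2]. Choose $j$ and a finite pure-state decomposition of $\omega^{\otimes j}$ with average entanglement below $jR$. Take $\lceil L/j\rceil$ independent copies of this decomposition, and in each pure state delete the squared Schmidt coefficients below $2^{-LR}$. The average deleted weight is exponentially small by Hoeffding's inequality. Tracing out the surplus copies gives $\omega'_L$. Its marginal $\omega'_\ell$ on $\ell\le L$ copies obeys the same two bounds, with $\omega^{\otimes\ell}$ as the target.

Next, modify the definition of $\beta_{m+1}(s_k)$ by dropping the event $\|\zeta_{m+1}\|_2>m^{2/3}$ and the weight moved from the sectors $\ell>L$. Call the result $\tilde\beta=\bigoplus_{\ell\le L}\tilde\beta_\ell$. The dropped weight tends to zero, by the same tail bounds as in Proposition 2. On the remaining event,

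$$\frac{s_k+\zeta_{m+1}}{\operatorname{Tr}[s_k+\zeta_{m+1}]}\le\big(1+O(m^{-1/3})\big)\sigma .$$

Hence $\tilde\beta_\ell\le C\sigma^{\otimes\ell}$ for all $\ell\le L$, with $C=e^{O(m^{2/3})}$. The canonical purification of $\tilde\beta_\ell$ equals $G_\ell|\psi\rangle^{\otimes\ell}$, where

$$G_\ell=\big[(\sigma^{\otimes\ell})^{-1/2}\tilde\beta_\ell^{1/2}\big]^T$$

acts on Alice's side and satisfies $\|G_\ell\|_\infty^2\le C$.

The Powers–Størmer inequality $\|\sqrt\beta-\sqrt{\tilde\beta}\|_2^2\le\|\beta-\tilde\beta\|_1$ now shows that the stock is within $o(1)$ of $\bigoplus_\ell G_\ell\,\omega^{\otimes\ell}G_\ell^\dagger$. This operator is in turn within $(L+1)Ce^{-cL}=o(1)$ of $\bigoplus_\ell G_\ell\,\omega'_\ell G_\ell^\dagger$, which has Schmidt number at most $2^{LR}$. To prepare the normalized version, Alice samples a pure component, announces it, and teleports Bob's share. ∎

**Theorem 2.** *Every finite-dimensional monitorable channel satisfies*

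$$E_C(\mathcal N)=E_C^{(p)}(\mathcal N)=\max_\psi E_C(\mathcal N(\psi)),$$

*and one-way LOCC achieves this rate. In particular, this holds whenever the Choi operator is positive definite.*

**Proof.** Fix $R>E_*(\mathcal N)$ and $\gamma>0$. Run the protocol of Theorem 1(b), preparing each installment by Lemma 3 when it is requested. The number of installments is bounded, so the added error tends to zero. Since $LZ_n\le n$, at most $n(R+\gamma)+O(1)$ ebits are used. Thus $E_C(\mathcal N)\le E_*(\mathcal N)$, and (2) completes the proof. ∎

**Corollary 1.** *For every finite-dimensional channel $\mathcal N$ and every $\delta\in(0,1)$,*

$$E_C(\mathcal N^\delta)=E_C^{(p)}(\mathcal N^\delta)=(1-\delta)E_*(\mathcal N).$$

*Moreover, for fixed input and output dimensions, $E_*$ is the lower semicontinuous envelope of both $E_C$ and $E_C^{(p)}$.*

**Proof.** The channel $\mathcal N^\delta$ is monitorable. Bob can read the erasure flags, and an erased copy is a product state. Hence $E_F(\mathcal N^\delta(\psi)^{\otimes n})$ is the average of $E_F(\mathcal N(\psi)^{\otimes j})$ over a binomial $j$ with mean $(1-\delta)n$. Regularizing gives $E_*(\mathcal N^\delta)=(1-\delta)E_*(\mathcal N)$, and Theorem 2 gives the first claim. For the second, both costs dominate the continuous function $E_*$ and agree with it on a dense set. ∎

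**Remark 2.** Theorem 2 is stronger than the single-letter bound $\max_\psi E_F(\mathcal N(\psi))$. Take a state $\omega$ with $E_C(\omega)<E_F(\omega)$ [9]. Consider the channel that makes a Bell measurement on its input and one share of $\omega$, and outputs the result together with the other share. All of its outputs can be obtained from $\omega$ by LOCC, and its Choi state can be converted back to $\omega$. Thus $E_*(\mathcal N)<\max_\psi E_F(\mathcal N(\psi))$ for this channel and, by continuity, on a neighborhood of it. Almost every channel in a small enough neighborhood is covered by Theorem 2 and is not resource-seizable.

## VI. What a single installment can do

**Proposition 3.** *For every $\delta\in(0,1)$ and $\gamma>0$, one installment of at most $(d(1-\delta)+\gamma)n$ calls, sent before the first round, simulates $n$ sequential calls to $\mathcal N^\delta$ with exponentially small error. The rate $d(1-\delta)$ is optimal among such protocols that work for every $\mathcal N$ and in which Bob only hands over stored outputs or declares erasures.*

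**Proof.** Apply Proposition 2 repeatedly to one stock, with $m=n$, $L=\lceil d(1-\delta+7\eta)n\rceil$, and initial label $(1-\delta+3\eta)nI$. Abort if the label becomes unsafe. By (7), the label in the ideal process after $t$ rounds is

$$(1-\delta+3\eta)nI-(1-\delta)\sum_{j\le t}\tau_j+x_t,$$

where $x_t$ is a martingale with bounded increments. Since $0\le\sum_j\tau_j\le nI$, the label is safe whenever $\|x_t\|_2\le\eta n$. Azuma's inequality and a union bound make an abort exponentially unlikely. The error analysis of Section IV then applies, and it remains to take $\eta$ small.

For the converse, let $\mathcal N$ measure in a basis $\{|x\rangle\}$. Bob's stored outputs are then classical, with a distribution that does not depend on the tester. A tester who always sends $|x\rangle$ forces at least $(1-\delta-o(1))n$ of them to equal $x$, with probability tending to one. By a union bound, this holds for all $d$ values of $x$ simultaneously. ∎

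Some loss can remain even if the protocol is tailored to the channel. Take a qubit dephasing channel with parameter $q$, and write $h_2$ for the binary entropy. Its Choi state has relative entropy of entanglement $E_R=u\equiv1-h_2(q)$ and has $E_C=E_F=v\equiv h_2(\tfrac12+\sqrt{q(1-q)})$ [25, 4]. Choose $q$ with $u<v$, and choose $t\in(u,v)$. Let $\mathcal N$ act on $\mathbb C^2\oplus\mathbb C^2$ by measuring the summand and reporting it to Bob. On the first summand it applies the dephasing channel, and on the second it applies an erasure channel with transmission probability $t$.

**Proposition 4.** *For this channel, suppose that LOCC simulates $n$ calls to $\mathcal N^\delta$ with vanishing error, from $L_n$ parallel calls to $\mathcal N$ made before the first input. Then*

$$\liminf_{n\to\infty}\frac{L_n}{n}\ge(1-\delta)\Big[1+\frac{(t-u)(v-t)}{t(v-u)}\Big].$$

**Proof.** Let $a$ be the expected number of calls that fall in the first summand. Alice could measure the summands herself and then teleport over the corresponding Choi states. Both $E_F$ and $E_R$ are convex, subadditive LOCC monotones, and both equal $t$ on the erasure Choi state. The installment therefore has $E_F\le av+(L_n-a)t$ and $E_R\le au+(L_n-a)t$.

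A tester may send halves of Bell pairs into the first summand only, or into the second only. Asymptotic continuity of $E_F$ and $E_R$ [22] gives, respectively,

$$L_nt+a(v-t)\ge(1-\delta)nv-o(n),\qquad L_nt-a(t-u)\ge(1-\delta)nt-o(n).$$

Multiply the first inequality by $t-u$ and the second by $v-t$, and add. ∎

## VII. Conclusion

Apart from entanglement-breaking channels, almost no channel is resource-seizable. Yet almost every channel can be seized in a bounded number of installments, with an arbitrarily small rate of extra ebits, and this suffices for the cost formula (1). The reduction is not specific to ebits. By Theorem 1(b), any resource that simulates parallel calls to a monitorable channel also simulates sequential calls at the same rate, given an arbitrarily small rate of ebits.

The method has a definite limit. Alice must learn which stocks are being depleted, and she may learn only what the environment of the simulated channel could learn. For channels that are not monitorable, this paper does not decide whether the inequalities in (2) are equalities. The number of installments is also large, since $K$ grows exponentially with $d^2$, and the isometry $W$ is not constructed efficiently. It would be interesting to find the optimal tradeoff between the number of installments and the rate of calls, and to extend the construction to bosonic channels under an energy constraint.

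## Appendix: Proof of Proposition 1

Related rigidity results for LOCC interconversion of states appear in [26, 27]. Ref. [28] relates covariance to simulation by a restricted teleportation protocol. The argument below uses only that LOCC channels have product Kraus operators.

Let $J$ be the unnormalized Choi operator on $R\otimes B$. We may assume that $J$ is positive definite and entangled. Let $\mathcal C$ be the convex cone generated by the operators $KJK^\dagger$ with $K$ a product operator.

*Step 1: for almost every such channel, $J$ spans an extreme ray of $\mathcal C$.* Since $J>0$, the generators of trace one form a compact set. Hence $J=\sum_i\tau_i$ is a finite sum of extreme generators, each of which has a product subspace as its support. Among the entangled $\tau_i$, choose one of largest rank, and write it as $\tau=KJK^\dagger$ with $K=X\otimes Y$. The ranks $a$ of $X$ and $b$ of $Y$ are at least two. If $K$ is invertible, then it induces an automorphism of $\mathcal C$, and $J$ is extreme. Suppose that it is not.

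Extremality of $\tau$ gives $K\tau_iK^\dagger=c_i\tau$, with $\sum_ic_i=1$. If $c_i=0$, then $\tau_iK^\dagger=0$. If $c_i>0$, then $\tau_i$ is entangled, and maximality of the rank implies that $K$ maps its support bijectively onto that of $\tau$. Write the inverse as $X_i\otimes Y_i$, where $XX_i$ and $YY_i$ are the identities on the ranges of $X$ and $Y$. Then

$$JK^\dagger=\sum_ic_i(X_i\otimes Y_i)\tau.$$

With $\bar X=\sum_ic_iX_i$ and $\bar Y=\sum_ic_iY_i$, the operators $\bar XX$ and $\bar YY$ are idempotents of ranks $a$ and $b$, and

$$\big((I-\bar XX)\otimes Y\big)JK^\dagger=0=\big(X\otimes(I-\bar YY)\big)JK^\dagger .$$

Thus there are decompositions $R=R_0\oplus R_1$ and $B=B_0\oplus B_1$, not necessarily orthogonal, with $\dim R_0=a$ and $\dim B_0=b$, such that $J$ has no matrix elements between $R_0\otimes B_0$ and $(R_1\otimes B_0)\oplus(R_0\otimes B_1)$.

Put $a'=\dim R_1$ and $b'=\dim B_1$, which are not both zero. For fixed decompositions, this imposes $2aa'b^2+2bb'a^2\ge8(aa'+bb')$ independent real linear conditions on $J$. The decompositions have only $4(aa'+bb')$ real parameters. Such operators therefore form a null set of Hermitian matrices, and this set is invariant under $J\mapsto(G\otimes I)J(G\otimes I)$ for $G>0$. The map $(G,J)\mapsto(G\otimes I)J(G\otimes I)$ is a diffeomorphism from pairs of a positive definite $G$ and a positive definite Choi operator onto the positive definite matrices. By Fubini's theorem, the set is also null among channels.

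*Step 2: if $J$ is extreme and (3) holds, then $\operatorname{Tr}_BJ^2\propto I$.* Write $\omega=\mathcal N(\psi)=(M\otimes I)J(M^\dagger\otimes I)$, with $M$ square and $\operatorname{Tr}M^\dagger M=1$. Take product Kraus operators of $\mathcal L$, and apply (3) to half of an unnormalized maximally entangled state. This gives operators $C_i$ and $D_i$ such that

$$J=\sum_i(C_iM\otimes D_i)J(C_iM\otimes D_i)^\dagger,\qquad\sum_iC_i^\dagger HC_i\otimes D_i^\dagger D_i=\operatorname{Tr}[H]\,I\quad\text{for all }H.$$

The second identity is trace preservation of $\mathcal L$. By extremality, the $i$th term of the first sum equals $c_iJ$, with $\sum_ic_i=1$. In particular, $M$ is invertible. The operators $K_i=MC_i\otimes D_i$ then satisfy

$$K_i\omega K_i^\dagger=c_i\omega,\qquad\sum_iK_i^\dagger(H\otimes I)K_i=\operatorname{Tr}[M^\dagger HM]\,I.\tag{13}$$

Discard the indices with $c_i=0$, for which $K_i=0$. The first identity in (13) says that $W_i=c_i^{-1/2}\omega^{-1/2}K_i\omega^{1/2}$ is unitary. The second, with $H=I$, becomes $\sum_ic_iW_i^\dagger\omega W_i=\omega$. Strict convexity of $\|\cdot\|_2^2$ forces every $W_i$ to commute with $\omega$. Hence $K_i=\sqrt{c_i}\,W_i$, and $W_i=U_i\otimes V_i$ is a product unitary.

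By (13), every operator that commutes with all the $U_i$ is a scalar. This applies to $\operatorname{Tr}_B\omega=MM^\dagger$ and to $\operatorname{Tr}_B\omega^2$. So $M$ is proportional to a unitary, and $\operatorname{Tr}_BJ^2\propto I$.

This last condition is polynomial in $J$. It fails for a channel that measures in a basis and prepares a pure state for one outcome and the maximally mixed state for the others. It therefore holds only on a null set. ∎

## References

1. C. H. Bennett, D. P. DiVincenzo, J. A. Smolin, and W. K. Wootters, Phys. Rev. A **54**, 3824 (1996).
2. P. M. Hayden, M. Horodecki, and B. M. Terhal, J. Phys. A **34**, 6891 (2001).
3. M. Berta, F. G. S. L. Brandão, M. Christandl, and S. Wehner, IEEE Trans. Inf. Theory **59**, 6779 (2013).
4. M. M. Wilde, Phys. Rev. A **98**, 042338 (2018), arXiv:1807.11939.
5. M. Christandl and A. Müller-Hermes, Commun. Math. Phys. **353**, 821 (2017).
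6. X. Wang and M. M. Wilde, arXiv:1809.09592.
7. K. Fang, "Entanglement cost of simulating qubit channels," arXiv:2612.03467.
8. "Entanglement cost of all qubit-qudit states," arXiv:2612.26557.
9. M. B. Hastings, Nat. Phys. **5**, 255 (2009); P. W. Shor, Commun. Math. Phys. **246**, 453 (2004).
10. "Two-way assisted quantum and secret-key capacities from bipartite state distillation," arXiv:2612.25102.
11. S. Ishizaka and T. Hiroshima, Phys. Rev. Lett. **101**, 240501 (2008).
12. S. Pirandola, R. Laurenza, C. Lupo, and J. L. Pereira, arXiv:1803.02834.
13. M. Sedlák, A. Bisio, and M. Ziman, Phys. Rev. Lett. **122**, 170502 (2019).
14. M. Studziński, S. Strelchuk, M. Mozrzymas, and M. Horodecki, Sci. Rep. **7**, 10871 (2017).
15. S. Strelchuk, M. Horodecki, and J. Oppenheim, Phys. Rev. Lett. **110**, 010505 (2013).
16. M. Mozrzymas, M. Studziński, and P. Kopszak, Quantum **5**, 477 (2021).
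17. A. Anshu, V. K. Devabathini, and R. Jain, Phys. Rev. Lett. **119**, 120506 (2017).
18. G. Last and M. Penrose, *Lectures on the Poisson Process* (Cambridge University Press, 2017).
19. D. P. Foster and R. V. Vohra, Biometrika **85**, 379 (1998).
20. D. Blackwell, Pacific J. Math. **6**, 1 (1956); S. Mannor and G. Stoltz, Math. Oper. Res. **35**, 721 (2010).
21. M. Christandl, R. König, and R. Renner, Phys. Rev. Lett. **102**, 020504 (2009).
22. A. Winter, Commun. Math. Phys. **347**, 291 (2016).
23. S. Zhou and L. Jiang, PRX Quantum **2**, 010343 (2021).
24. G. Gutoski and J. Watrous, Proc. STOC 2007, p. 565; G. Chiribella, G. M. D'Ariano, and P. Perinotti, Phys. Rev. A **80**, 022339 (2009).
25. V. Vedral and M. B. Plenio, Phys. Rev. A **57**, 1619 (1998).
26. J. I. de Vicente, "Quantum states with the same entanglement and local unitary equivalence," arXiv:2609.21558.
27. "Exact reversibility of bipartite mixed-state entanglement in arbitrary dimensions: Generic classification and sharp thresholds," arXiv:2612.28761.
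28. T. P. W. Cope, L. Hetzel, L. Banchi, and S. Pirandola, "Simulation of non-Pauli channels," arXiv:1706.05384.
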